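# Average Geometry Evolution at Initialization: The Role of Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Movahedi, Orvieto and Moosavi-Dezfooli base their geometric invariance hypothesis on two theorems about the average geometry evolution $\Delta_{\mathcal F}$ of a neural network. These say that $\Delta_{\mathcal F}$ aligns with the data covariance $\mathbf S$ in a one-hidden-layer ReLU network, and with $\mathbf G_{\mathcal F}\mathbf S\mathbf G_{\mathcal F}$ in a linear convolutional network with average geometry $\mathbf G_{\mathcal F}$. We give one short argument for both. Symmetry determines $\Delta_{\mathcal F}$ up to two scalars at every width $n$ and input dimension $D$. For ReLU, one scalar is bounded by the Cauchy–Schwarz inequality and the other by Bessel's inequality. For the convolutional network both are explicit, and the theorem follows with its stated rate. The argument also shows that the ReLU theorem needs a correction: its printed rate $\mathcal O(1/(n\sqrt D))$ is false, and its limit fails for some ways of letting $n$ and $D$ grow. We prove the limit in every case in which it holds, with the correct rate up to absolute constants.

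## 1 Introduction

A neural architecture can favor some directions of its input space before it has seen any data. Movahedi et al. (2025) measure this preference by the second moment of the input gradient, which they call the *average geometry*, and study how training changes it. Their main theorem (Theorem 3.1) says that in a large ReLU network with one hidden layer, the initial change is nearly a multiple of the data covariance. Their proof develops two lemmas on Gaussian moments over an intersection of half-spaces and then evaluates four kinds of matrix-valued terms. A companion result for convolutions (their Theorem 3.2) takes a separate calculation, with a fourfold sum over patches.

Suppose, however, that the training set is a single point $\mathbf z$. A fully connected network with Gaussian weights cannot tell apart the directions orthogonal to $\mathbf z$. The expected change in its geometry must therefore have one eigenvalue along $\mathbf z$ and one on $\mathbf z^\perp$. At initialization, a larger training set just adds up the contributions of its points. So the theorem comes down to one question:

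> *How small is the eigenvalue orthogonal to a training point, compared with the eigenvalue along it?*

Both eigenvalues are controlled by means of squares, and two elementary inequalities give the answer. The convergence proof evaluates no integral over an intersection of half-spaces and approximates no matrix.

**Related Works.** The closest work is Movahedi et al. (2025), which builds on the neural anisotropy directions of Ortiz-Jiménez et al. (2020) and contains the only earlier proofs of these theorems that we know of. We keep two of its ideas: the symmetry of the output weights removes the labels, and equal and distinct pairs of neurons should be counted separately. Rotation invariance of fully connected networks is a standard tool (Ng, 2004; Li et al., 2021). Floros et al. (2025) model anisotropy by a fixed matrix attached to a linear network, as we do for pooling. The planar integral in our lower bound is a component of Theorem 1 of Tian (2017), and is closely related to the kernels of Cho & Saul (2009). Related objects are studied by Beaglehole et al. (2024), who analyze the early alignment of weights with input-gradient outer products, and by Deng et al. (2026), who compute expected outer products of parameter gradients at finite width.

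**Contributions.**

- We prove an exact form for $\Delta_{\mathcal F}$ in the ReLU network, and deduce its alignment with $\mathbf S$ from two scalar bounds (Theorem 3.1).
- We obtain the convolutional theorem, at full strength, from the same lemma (Theorem 3.2).
- We show that our ReLU bound is sharp (Proposition 4.1). The parts of the printed statement that we do not recover are therefore false, and we give counterexamples.

All proofs are in App. A.1 and use no result from the papers above. App. A.2 describes their scope.

## 2 The Setting

We work with the model and conventions used in the proofs of Movahedi et al. (2025).

### 2.1 Notations

For $\mathbf x\in\mathbb R^D$, let

$$
f_\theta(\mathbf x)=\sum_{i=1}^n\omega_i\,\gamma(\phi_i^\top\mathbf x)\,\phi_i^\top\mathbf x. \tag{1}
$$

The gate is $\gamma(s)=\mathbf 1_{s>0}$ for the *ReLU network* and $\gamma\equiv1$ for the *linear network*. Derivatives treat the gates as locally constant. The weights $\omega_i\sim\mathcal N(0,\sigma_\omega^2)$ and $\phi_i\sim\mathcal N(0,\sigma_\phi^2\mathbf I)$ are independent. Their variances are positive and may depend on $n$ and $D$. We set

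$$
\rho=\frac{\sigma_\phi^2}{\sigma_\phi^2+\sigma_\omega^2}\in(0,1),\qquad \varepsilon=\rho\left(\frac1n+\frac1D\right).
$$

By *fan-in initialization* we mean $D\sigma_\phi^2=n\sigma_\omega^2$, as in He et al. (2015). It gives $\varepsilon=1/D$.

Both layers are trained on $\{(\mathbf x_\mu,y_\mu)\}_{\mu=1}^m$ by gradient flow on the squared error:

$$
\dot\theta=-\sum_{\mu=1}^m\big(f_\theta(\mathbf x_\mu)-y_\mu\big)\nabla_\theta f_\theta(\mathbf x_\mu).
$$

The data covariance is $\mathbf S=\sum_\mu\mathbf x_\mu\mathbf x_\mu^\top$. When $\mathbf S\ne0$, its effective rank $r=\operatorname{Tr}(\mathbf S)^2/\|\mathbf S\|_F^2$ lies between $1$ and $\min(m,D)$. For non-zero matrices, $\operatorname{Corr}$ is the Frobenius cosine similarity, and their *angle* is the $\psi\in[0,\pi/2]$ with $\cos\psi=|\operatorname{Corr}|$.

### 2.2 Definitions

> **Definition 2.1** (Movahedi et al., 2025). Write $\mathbf g=\nabla_{\mathbf x}f_\theta(\mathbf x)$ and $\dot{\mathbf g}=\nabla^2_{\mathbf x,\theta}f_\theta(\mathbf x)\,\dot\theta$. At initialization, the **average geometry** and the **average geometry evolution** of a family $\mathcal F$ are
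> $$\mathbf G_{\mathcal F}(\mathbf x)=\mathbb E_\theta[\mathbf g\mathbf g^\top],\qquad \Delta_{\mathcal F}(\mathbf x)=\mathbb E_\theta[\dot{\mathbf g}\mathbf g^\top+\mathbf g\dot{\mathbf g}^\top].$$
> Their means over an independent probe $\mathbf x\sim\mathcal N(0,\mathbf I)$ are $\mathbf G_{\mathcal F}$ and $\Delta_{\mathcal F}$.

## 3 The Initial Change in the Average Geometry

We treat the ReLU network first, and then turn to convolution and pooling.

### 3.1 The ReLU model

Movahedi et al. state that $|\operatorname{Corr}(\Delta_{\mathcal F},\mathbf S)|\to1$ as $n,D\to\infty$, at rate $\mathcal O(1/(n\sqrt D))$. They do not specify how $n$, $D$, the variances and the data vary together. The following statement is non-asymptotic, so it covers every choice.

**Theorem 3.1.** *Let $\mathcal F$ be the family of ReLU networks (1), with $n\ge1$ and $D\ge2$. There are numbers $c>0$ and $0<\delta\le4\pi\varepsilon$, independent of the training set, such that*

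$$
\Delta_{\mathcal F}=-c\,\big[(1-\delta)\,\mathbf S+\delta\operatorname{Tr}(\mathbf S)\,\mathbf I\big]. \tag{2}
$$

*If $\mathbf S\ne0$, the angle $\psi$ between $\Delta_{\mathcal F}$ and $\mathbf S$ satisfies*

$$
\tan\psi=\frac{\delta\sqrt{r(D-r)}}{1+\delta(r-1)}. \tag{3}
$$

*In particular, $1-|\operatorname{Corr}(\Delta_{\mathcal F},\mathbf S)|\le8\pi^2\varepsilon^2rD$.*

The proof is in App. A.1.1 and A.1.2, and runs as follows. The number $\delta$ is the ratio of the two eigenvalues from the introduction. Along the training point, all neurons contribute with the same sign, which gives order $n^2$. In an orthogonal direction, the $n$ self-interactions give order $n$. The interactions of distinct neurons have total size $\mathcal O(n^2)$, and this total is shared equally among $D-1$ directions.

The theorem gives $|\operatorname{Corr}(\Delta_{\mathcal F},\mathbf S)|\to1$ as $D\to\infty$ in each of the following settings.

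- **Fan-in initialization, any width, $r=o(D)$.** The error $1-|\operatorname{Corr}|$ is at most $8\pi^2r/D$.
- **Any variances, $n\ge D$, $r=o(D)$.** The error is at most $32\pi^2r/D$. This includes sending the width to infinity first.
- **Any variances, $n/\sqrt D\to\infty$, bounded $m$.** The error is at most $8\pi^2m(\sqrt D/n+1/\sqrt D)^2$.

With no restriction on width, variances or data, (2) also gives

$$
\|c^{-1}\Delta_{\mathcal F}+\mathbf S\|_{\mathrm{op}}\le4\pi\left(\frac1n+\frac1D\right)\operatorname{Tr}(\mathbf S).
$$

### 3.2 The convolutional model

Let $\mathbf M_1^\top,\dots,\mathbf M_k^\top$ extract the patches of the input. A linear convolution with $n$ channels, followed by global average pooling and a linear readout, computes

$$
f_\theta(\mathbf x)=\sum_{i=1}^n\omega_i\,\phi_i^\top\mathbf P^\top\mathbf x,\qquad \mathbf P=\frac1k\sum_{j=1}^k\mathbf M_j. \tag{4}
$$

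The weights are initialized and trained as before.

**Theorem 3.2.** *Let $\mathcal F$ be the family (4), for any fixed matrix $\mathbf P$. Then $\mathbf G=\mathbf G_{\mathcal F}(\mathbf x)$ does not depend on $\mathbf x$, and for some $c>0$ and all $\mathbf x$,*

$$
\Delta_{\mathcal F}(\mathbf x)=-c\,\big[(1-\delta)\,\mathbf{GSG}+\delta\operatorname{Tr}(\mathbf{GS})\,\mathbf G\big],\qquad \delta=\frac{\rho}{n+2}. \tag{5}
$$

*If $\mathbf{GSG}\ne0$, its angle with $\Delta_{\mathcal F}(\mathbf x)$ is $\mathcal O(1/n)$, and $1-|\operatorname{Corr}|=\mathcal O(1/n^2)$. The implied constants depend only on $\mathbf P$ and $\mathbf S$.*

This contains Theorem 3.2 of Movahedi et al. The condition $\mathbf{GSG}\neq0$ is needed for the correlation to be defined. The proof (App. A.1.3) views (4) as the linear network applied to $\mathbf P^\top\mathbf x$, so the individual patches play no role.

## 4 When Does the Geometry Follow the Data

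We now show that Theorem 3.1 loses only an absolute constant. This is not needed to prove convergence. Its purpose is to show that no true case of the original statement has been left out.

**Proposition 4.1.** *In Theorem 3.1, $\delta\ge\varepsilon/240$. Hence $\tan\psi$ is within absolute constant factors of*

$$
\frac{\varepsilon\sqrt{r(D-r)}}{1+\varepsilon(r-1)}. \tag{6}
$$

*Along any sequence of widths, dimensions, variances and training sets with $\mathbf S\neq0$, we have $|\operatorname{Corr}(\Delta_{\mathcal F},\mathbf S)|\to1$ if and only if (6) tends to $0$.*

The proof is in App. A.1.4. Three examples show how the printed statement fails.

**The rate.** Take one non-zero sample, $n=D$ and $\sigma_\omega=\sigma_\phi$. This covers both unit variances and fan-in initialization. Then $r=1$ and $\varepsilon=1/D$, so $\psi=\Theta(D^{-1/2})$ and $1-|\operatorname{Corr}|=\Theta(1/D)$. The printed rate would be $\mathcal O(D^{-3/2})$. The operator norm does not help, since the best multiple of $\Delta_{\mathcal F}$ has relative error $\delta/(1+\delta)=\Theta(1/D)$ in that norm.

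**The joint limit.** Take one non-zero sample, unit variances and $D=n^3$. Then $\tan\psi\ge\sqrt{n^3-1}/(480n)\to\infty$. Both $n$ and $D$ tend to infinity, but the correlation tends to $0$.

**The data.** For even $D$, take $D/2$ orthonormal samples, with unit variances or fan-in initialization. Then $r=D/2$ and $\varepsilon\ge1/(2D)$. So $\tan\psi\ge\delta r/(1+\delta r)\ge1/961$ at every width, and the correlation does not tend to $\pm1$.

Two steps at the end of the original proof account for the difference. The remainder $\operatorname{Tr}(\mathbf S)\mathbf I$ is discarded, although its Frobenius norm carries a factor $\sqrt D$. Also, the error of the half-space approximation is counted once, although it occurs for each of the $n(n-1)$ pairs of distinct neurons.

## 5 Conclusion and Future Work

Both theorems behind the geometric invariance hypothesis reduce to comparing two eigenvalues for a single training point. This gives a short proof, an exact description of the error, and a necessary and sufficient condition for alignment with the data covariance. Deeper bias-free ReLU networks have the same rotation and scaling symmetries, so a natural next step is to bound the ratio $\delta$ as a function of depth.

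## A Appendix

### A.1 Proofs

#### A.1.1 The symmetry lemma

Write $\omega_i=\sigma_\omega\xi_i$ and $\phi_i=\sigma_\phi\mathbf u_i$, so that $\xi_i$ and $\mathbf u_i$ are standard Gaussian. Let $a_i$ and $b_i$ be the first two coordinates of $\mathbf u_i$, and put $\kappa=\sigma_\omega^2\sigma_\phi^2(\sigma_\omega^2+\sigma_\phi^2)$. Expectations are over the weights and the probe. They are finite because every integrand is bounded by a polynomial in the weights.

**Lemma A.1.** *For the ReLU network and for the linear network,*

$$
\Delta_{\mathcal F}=-2\kappa\,\big[(\alpha-\beta)\,\mathbf S+\beta\operatorname{Tr}(\mathbf S)\,\mathbf I\big],
$$

*where, with $\chi_i=\gamma(\mathbf u_i^\top\mathbf x)\,\gamma(a_i)\in\{0,1\}$,*

$$
\begin{aligned}
\alpha&=\rho\,\mathbb E\Big[\Big(\sum_i\chi_ia_i^2\Big)^2\Big]+(1-\rho)\,\mathbb E\Big[\Big(\sum_i\chi_i\xi_i^2\Big)\Big(\sum_i\chi_i\xi_i^2a_i^2\Big)\Big],\\
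\beta&=\rho\,\mathbb E\Big[\Big(\sum_i\chi_ia_ib_i\Big)^2\Big].
\end{aligned}
$$

*In dimension one, $\beta$ cancels from the formula and may be given any value.*

**Proof.** Fix a training pair $(\mathbf z,y)$ and let $\chi_i=\gamma(\phi_i^\top\mathbf x)\gamma(\phi_i^\top\mathbf z)$. For $\mathbf z=\mathbf e_1$ this is the $\chi_i$ of the statement. We have $\mathbf g=\sum_i\omega_i\gamma(\phi_i^\top\mathbf x)\phi_i$. The pair contributes $-(f_\theta(\mathbf z)-y)\mathbf v$ to $\dot{\mathbf g}$, where

$$
\mathbf v=\nabla^2_{\mathbf x,\theta}f_\theta(\mathbf x)\,\nabla_\theta f_\theta(\mathbf z)=\sum_i\chi_i\big[(\phi_i^\top\mathbf z)\,\phi_i+\omega_i^2\,\mathbf z\big].
$$

*Signs.* The vector $\mathbf v$ does not depend on the signs of the $\omega_i$. Averaging $(f_\theta(\mathbf z)-y)\mathbf g$ over these independent signs leaves

$$
\mathbf w=\sum_i\chi_i\,\omega_i^2\,(\phi_i^\top\mathbf z)\,\phi_i.
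$$

Hence $\Delta_{\mathcal F}=-\sum_\mu\big(\mathbf T(\mathbf x_\mu)+\mathbf T(\mathbf x_\mu)^\top\big)$, where $\mathbf T(\mathbf z)=\mathbb E[\mathbf v\mathbf w^\top]$.

*Rotations.* Applying an orthogonal matrix $\mathbf Q$ to $\mathbf x$ and to every $\phi_i$ preserves their joint law. Also, $\mathbf v$ and $\mathbf w$ are positively homogeneous of degree one in $\mathbf z$. Therefore

$$
\mathbf T(s\mathbf Q\mathbf z)=s^2\,\mathbf Q\,\mathbf T(\mathbf z)\,\mathbf Q^\top\qquad(s\ge0). \tag{7}
$$

In particular, $\mathbf T(\mathbf e_1)$ commutes with sign changes and permutations of the coordinates $2,\dots,D$. So it is diagonal, and its last $D-1$ diagonal entries are equal. At $\mathbf z=\mathbf e_1$,

$$
\begin{aligned}
v_1&=\sum_i\chi_i(\sigma_\phi^2a_i^2+\sigma_\omega^2\xi_i^2), & w_1&=\sigma_\omega^2\sigma_\phi^2\sum_i\chi_i\xi_i^2a_i^2,\\
v_2&=\sigma_\phi^2\sum_i\chi_ia_ib_i, & w_2&=\sigma_\omega^2\sigma_\phi^2\sum_i\chi_i\xi_i^2a_ib_i.
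\end{aligned}
$$

The $\xi_i$ are independent of the other variables and $\mathbb E\xi_i^2=1$, so $\mathbb E[v_1w_1]=\kappa\alpha$ and $\mathbb E[v_2w_2]=\kappa\beta$. Now (7) gives $\mathbf T(\mathbf z)=\kappa[(\alpha-\beta)\mathbf z\mathbf z^\top+\beta\|\mathbf z\|^2\mathbf I]$ for every $\mathbf z$. Sum over the training set. ∎

#### A.1.2 Proof for Theorem 3.1

Given the weights, $\mathbf u_i^\top\mathbf x>0$ has probability $1/2$. Averaging over the probe first therefore replaces a single factor $\chi_i$ by $\frac12\mathbf 1_{a_i>0}$, and

$$
\mathbb E[\chi_ia_i^2]=\mathbb E[\chi_ia_i^2b_i^2]=\frac14,\qquad \mathbb E[\chi_i\xi_i^2a_i]=\frac1{\sqrt{8\pi}}.
$$

*Lower bound on $\alpha$.* By Cauchy–Schwarz, the product in the second term of $\alpha$ is at least $(\sum_i\chi_i\xi_i^2a_i)^2$. Applying $\mathbb E[X^2]\ge(\mathbb EX)^2$ to both terms gives

$$
\alpha\ge\rho\,\frac{n^2}{16}+(1-\rho)\,\frac{n^2}{8\pi}\ge\frac{n^2}{8\pi}.
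$$

*Upper bound on $\beta$.* Let $h_\ell(\mathbf x)=\mathbb E[\chi_1a_1u_{1\ell}\mid\mathbf x]$, where $u_{1\ell}$ is the $\ell$-th coordinate of $\mathbf u_1$. Given $\mathbf x$, the variables $\chi_ia_ib_i$ are independent with mean $h_2(\mathbf x)$. Thus

$$
\beta=\rho\Big(\frac n4+n(n-1)\,\eta\Big),\qquad \eta=\mathbb E[h_2(\mathbf x)^2]. \tag{8}
$$

Given $\mathbf x$, the coordinates of $\mathbf u_1$ are orthonormal random variables. Bessel's inequality therefore gives

$$
\sum_{\ell=2}^D h_\ell(\mathbf x)^2\le\mathbb E[\chi_1a_1^2\mid\mathbf x].
$$

By permutation symmetry, each term on the left has mean $\eta$. So $(D-1)\eta\le1/4$, whence $\eta\le1/(2D)$ and $0<\beta\le n^2\varepsilon/2$.

Lemma A.1 now gives (2), with $c=2\kappa\alpha$ and $\delta=\beta/\alpha\le4\pi\varepsilon$.

*The angle.* Rescale so that $\|\mathbf S\|_F=1$, and hence $\operatorname{Tr}(\mathbf S)=\sqrt r$. Then $\mathbf I=\sqrt r\,\mathbf S+\mathbf R$, where $\mathbf R$ is Frobenius-orthogonal to $\mathbf S$ and $\|\mathbf R\|_F^2=D-r$. The bracket in (2) equals

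$$
\big(1+\delta(r-1)\big)\mathbf S+\delta\sqrt r\,\mathbf R,
$$

which proves (3). Finally, $1-\cos\psi\le\frac12\tan^2\psi\le\frac12\delta^2rD\le8\pi^2\varepsilon^2rD$. ∎

#### A.1.3 Proof for Theorem 3.2

In the linear network every $\chi_i$ equals $1$, and $\mathbf g$ and $\dot{\mathbf g}$ do not depend on the probe. A sum of $n$ independent squared standard Gaussians has second moment $n(n+2)$, and the variables $a_ib_i$ are orthonormal. So $\alpha=n(n+2)$ and $\beta=\rho n$, and $\beta/\alpha$ is the $\delta$ of (5).

The weights of (4) evolve as those of the linear network trained on the inputs $\mathbf P^\top\mathbf x_\mu$, whose covariance is $\mathbf P^\top\mathbf S\mathbf P$. The vectors $\mathbf g$ and $\dot{\mathbf g}$ of (4) are $\mathbf P$ times those of that network. Hence $\mathbf G=n\sigma_\omega^2\sigma_\phi^2\,\mathbf P\mathbf P^\top$, and by Lemma A.1,

$$
\Delta_{\mathcal F}(\mathbf x)=-2\kappa\alpha\,\mathbf P\big[(1-\delta)\,\mathbf P^\top\mathbf S\mathbf P+\delta\operatorname{Tr}(\mathbf P^\top\mathbf S\mathbf P)\,\mathbf I\big]\mathbf P^\top.
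$$

This is (5), with $c=2\kappa\alpha/(n\sigma_\omega^2\sigma_\phi^2)^2$.

Suppose $\mathbf{GSG}\ne0$. Both terms in the bracket of (5) are positive semidefinite and the first is non-zero, so the angle $\psi$ is defined. Its sine is the relative distance from $\mathbf{GSG}$ to the line spanned by the bracket. Therefore

$$
\sin\psi\le\frac1{n+2}\cdot\frac{\|\operatorname{Tr}(\mathbf{GS})\,\mathbf G-\mathbf{GSG}\|_F}{\|\mathbf{GSG}\|_F}.
$$

The last fraction is unchanged when $\mathbf G$ is rescaled, so it depends only on $\mathbf P$ and $\mathbf S$. Since $1-\cos\psi\le\sin^2\psi$, both rates follow. ∎

#### A.1.4 Proof for Proposition 4.1

Replacing each $\chi_i$ by $1$ can only increase $\alpha$, so $\alpha\le n(n+2)\le3n^2$.

To bound $\eta$ from below, write $\mathbf x/\|\mathbf x\|=\cos\vartheta\,\mathbf e_1+\sin\vartheta\,\mathbf e$. Here $\mathbf e\perp\mathbf e_1$ is a unit vector, and $0<\vartheta<\pi$ almost surely. Given $\mathbf x$, the variable $\chi_1a_1$ depends only on the projection of $\mathbf u_1$ onto the plane of $\mathbf e_1$ and $\mathbf e$. So $(0,h_2,\dots,h_D)$ is a multiple of $\mathbf e$.

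This projection has a uniform polar angle $\tau$ and an independent squared radius of mean $2$. Moreover, $\chi_1=1$ exactly when $\vartheta-\pi/2<\tau<\pi/2$. As in Tian (2017), the multiple is

$$
\frac2{2\pi}\int_{\vartheta-\pi/2}^{\pi/2}\cos\tau\,\sin\tau\,\mathrm d\tau=\frac{\sin^2\vartheta}{2\pi}.
$$

Since $\mathbb E[\sin^2\vartheta]=1-1/D$, we get

$$
(D-1)\,\eta=\frac{\mathbb E[\sin^4\vartheta]}{4\pi^2}\ge\frac{(1-1/D)^2}{4\pi^2},\qquad\text{so}\qquad \eta\ge\frac1{8\pi^2D}\ge\frac1{80D}.
$$

By (8),

$$
\beta\ge\rho\Big(\frac n4+\frac{n(n-1)}{80D}\Big)\ge\frac{n^2\varepsilon}{80},
$$

and hence $\delta=\beta/\alpha\ge\varepsilon/240$.

The right side of (3) is non-decreasing in $\delta$, and multiplying $\delta$ by $C\ge1$ multiplies it by at most $C$. So $\tan\psi$ lies between $1/240$ and $4\pi$ times (6). ∎

### A.2 Limitations

Like the original theorems, our results concern bias-free networks with one hidden layer, Gaussian weights and squared error, at initialization. They do not prove the conjectures of Movahedi et al. about general architectures or later stages of training. For ReLU we follow their convention of holding the gates fixed when differentiating. The matrix $\Delta_{\mathcal F}$ therefore omits the effect of gates that switch, and we make no claim about that effect.
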